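\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathsf B}
\newcommand{\Te}{\mathsf T_\epsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Martingale Characterization of First-Order Acceleration\\
in Higher-Order Smooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, a Lipschitz Hessian lowers the first-order cost of an
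$\epsilon$-stationary point from $\epsilon^{-2}$ to $\epsilon^{-7/4}$, and a
Lipschitz third derivative lowers it to $\epsilon^{-5/3}$. We determine the norms
in which this happens. The answer is given by the best constant $\beta_T$ in an
inequality for martingales of length at most $T$ in the dual space. For every
family of norms closed under $\ell_2$-powers, deterministic first-order methods
attain the Euclidean rates if and only if $\beta_T$ is bounded. They beat
$\epsilon^{-2}$ by a power of $\epsilon$ if and only if $\beta_T=O(T^a)$ for some
$a<1/2$. Both criteria are the same for all smoothness orders $p\ge2$. On convex
quadratics the description is exact: the minimax gradient norm after $T$ queries
is of order $\beta_T/T$. Nonconvex acceleration is therefore possible precisely
in the geometries where the conjugate gradient rate is attainable. The lower bound
turns an arbitrary martingale into a block chain. The upper bound turns an
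arbitrary adversary into a martingale.
\end{abstract}

\section{Introduction}

Let $X$ be a finite-dimensional normed space, and let $f:X\to\R$ be smooth with
respect to its norm. We consider the problem of finding a point $x$ with
\[
\|\nabla f(x)\|_*\le\epsilon
\]
from values and gradients of $f$. If the gradient is $L_1$-Lipschitz and the
initial gap is at most $\Delta$, steepest descent needs
$O(\Delta L_1\epsilon^{-2})$ queries, whatever the norm.

\begin{table}[t]
\centering
\caption{Deterministic first-order complexity, uniformly over a family of norms
closed under $\ell_2$-powers, with all budgets equal to one. The last three rows
follow from Theorems~\ref{thm:main} and~\ref{thm:quad}.}
\label{tab:rates}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Family & Convex quadratics & $p=2$ & $p\ge3$\\
\midrule
Euclidean \cite{nem92,guilty,lilin,zhou} & $\Theta(\epsilon^{-1})$
 & $\Theta(\epsilon^{-7/4})$
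 & $\Omega(\epsilon^{-5/3})$, $O(\epsilon^{-5/3}\log\frac1\epsilon)$\\
\midrule
$\beta_T=O(1)$ & $\Theta(\epsilon^{-1})$ & $\Theta(\epsilon^{-7/4})$
 & $\Theta(\epsilon^{-5/3})$\\
$\beta_T\to\infty$, $\beta_T=o(\sqrt T)$
 & $\omega(\epsilon^{-1})$, $o(\epsilon^{-2})$
 & $\omega(\epsilon^{-7/4})$, $o(\epsilon^{-2})$
 & $\omega(\epsilon^{-5/3})$, $o(\epsilon^{-2})$\\
$\beta_T=\Omega(\sqrt T)$ & $\Theta(\epsilon^{-2})$ & $\Theta(\epsilon^{-2})$
 & $\Theta(\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

For the Euclidean norm, the value of additional smoothness is now understood.
Accelerated methods need $O(\epsilon^{-7/4})$ queries when the Hessian is
Lipschitz \cite{guilty,lilin}, and $O(\epsilon^{-5/3}\log(1/\epsilon))$ queries
when the third derivative is Lipschitz \cite{guilty}. Improving on Carmon et
al.\ \cite{lb2}, Zhou \cite{zhou} showed with a block-chain construction that both
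exponents are optimal, and that derivatives beyond the third do not help.

Other norms matter because they are the natural geometries of sign-based and
spectral optimizers \cite{xie}. It is not evident what to expect there. The
classical route to convex acceleration requires a strongly convex prox-function
\cite{nes05}. Such a function exists in $\ell_1$ up to a logarithm, while in
$\ell_\infty$ acceleration is impossible for general smooth convex functions
\cite{gn}. The hard instances behind that impossibility have large higher
derivatives, so they do not settle the higher-order smooth case. This leads to the
following question.

\begin{center}
\emph{In which norms does higher-order smoothness accelerate first-order methods?}
\end{center}

We give a necessary and sufficient condition. It is the inequality
\begin{equation}\label{eq:star}
\Big\|\sum_{t=1}^Td_t\Big\|_{L^2}\le\beta\sqrt T\,
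\sup_{\|c\|_2\le1}\Big\|\sum_{t=0}^Tc_t(d_{t+1}-d_t)\Big\|_{L^2},
\qquad d_0=d_{T+1}=0,
\end{equation}
for martingale difference sequences $(d_t)$ with values in $X^*$. Let $\beta_T(X)$
be the best constant for lengths up to $T$. The results are the following.

\begin{itemize}
\item For every norm and every smoothness order $p\ge2$, the complexity on the
$\ell_2$-powers of $X$ lies between $\beta_K(X)$ and $\beta_K(X)^2$ times the
Euclidean lower bound of \cite{zhou}, up to constants. Here $K$ is the square root
of an effective condition number (Theorem~\ref{thm:main}). This characterizes both
the families that attain the Euclidean rates and the families that improve on
steepest descent at all (Corollary~\ref{cor:iff} and Table~\ref{tab:rates}).
\item For convex quadratics, the minimax gradient norm after $T$ queries is
$\Theta(\beta_T(X)\sqrt{L_1\Delta}/T)$ with universal constants
(Theorem~\ref{thm:quad}). Whether nonconvex optimization can be accelerated is
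thus decided by linear systems alone.
\item The condition is easy to test, and it differs from the classical one
(Proposition~\ref{prop:beta}). It holds uniformly in the dimension for $\ell_s$
with $1<s\le\infty$ and for all UMD norms. It fails for $\ell_1$, and it fails for
some families that are both uniformly convex and uniformly smooth.
\end{itemize}

\paragraph{Notation.}
All normed spaces are real, nonzero and finite-dimensional. We write $B_X$ for the
unit ball, $\|\cdot\|_*$ for the norm of $X^*$, and $\ip\cdot\cdot$ for the
pairing. The \emph{$\ell_2$-power} $\ell_2^n(X)$ is $X^n$ with the norm
$(\sum_i\|x_i\|^2)^{1/2}$. Multilinear forms carry the operator norm. A symmetric
bilinear form $A$ is also viewed as a map $X\to X^*$, and $A[v]^2:=A[v,v]$. For a
random vector, $\|\xi\|_{L^2}^2$ is the expected squared norm. Constants hidden in
asymptotic notation depend at most on $p$, unless a family of norms has been fixed.

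\section{Related Work}

\paragraph{Euclidean nonconvex optimization.}
The lower bounds of \cite{zhou} have been extended to randomized methods
\cite{rand2,zss,randp}. Our hard instance uses the scalar chain of \cite{lb2}.
From \cite{zhou} it takes the idea of replacing each link of that chain by a slow
quadratic block, and the calibration scale $\Gamma_p$. Our upper bound uses the
principle of \cite{guilty} that a failure of convexity is a certificate of
progress, and its treatment of third-order smoothness along lines. Control of the
third derivative by the Hessian also underlies the second-order methods of
\cite{superfast,hezhang}. Removing a logarithm through stages of geometrically
decreasing cost is an idea from \cite{loz}.

\paragraph{Non-Euclidean optimization and martingales.}
The complexity of smooth convex minimization in $\ell_s$ is known when the oracle
order equals the smoothness order \cite{gn,cgm}. Adaptive methods accelerate
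convex minimization in $\ell_\infty$ and in the spectral norm under a stronger
notion of smoothness \cite{xie}. Links between algorithms and martingale
inequalities are well established in online learning. Martingale type
\cite{pisier75} governs minimax regret \cite{sst}, the UMD property governs regret
bounds by empirical Rademacher complexity \cite{zigzag}, and regret bounds imply
martingale inequalities \cite{rs17}. Our passage from an adversary to a martingale
is modeled on this literature. The examples that violate \eqref{eq:star} are
modeled on the James tree space \cite{james}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Function classes.}
Fix $p\ge2$ and $\Delta,L_1,\ldots,L_p>0$. Let $\mathcal F_{1:p}(X)$ be the set of
$C^\infty$ functions $f:X\to\R$ with $f(0)-\inf f\le\Delta$ and
$\Lip(D^qf)\le L_q$ for $1\le q\le p$.

\paragraph{First-order oracle complexity.}
A \emph{method} on $X$ starts at $x^{(0)}=0$ and chooses each query $x^{(t)}$ as a
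deterministic function of the values and gradients at the earlier queries. It may
depend on the norm and on the parameters. We write $\Te(X)$ for the least $t$ such
that some method finds, for every $f\in\mathcal F_{1:p}(X)$, a point with
$\|\nabla f\|_*\le\epsilon$ among $x^{(0)},\ldots,x^{(t)}$. The dimension-free
complexity associated with $X$ is $\sup_n\Te(\ell_2^n(X))$. For $X=\R$ this is the
usual dimension-free Euclidean complexity.

\paragraph{Primitive functions.}
For $r\ge1$ and $u\in\R^{N+1}$, let
\[
\Upsilon_r(x):=120\int_1^x\frac{t^2(t-1)}{1+(t/r)^2}\,dt,\qquad
\phi(u):=\frac12(u_1-1)^2+\sum_{s=1}^N\Big[\frac12(u_{s+1}-u_s)^2+\Upsilon_r(u_s)\Big].
\]

\begin{proposition}[Lemmas 2 and 3 of \cite{lb2}, with constants from \cite{zhou}]
\label{prop:scalar}
Let $\Lambda_1:=360$ and $\Lambda_q:=240\,q!$ for $q\ge2$. Then $\Upsilon_r\ge0$,
$\Upsilon_r(0)\le10$, $\Upsilon_r'(0)=0$, and
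$\|\Upsilon_r^{(q+1)}\|_\infty\le\Lambda_qr^{3-q}$ for all $q\ge1$. If
$u_N=u_{N+1}=0$, then $\|\nabla\phi(u)\|_2\ge1/4$.
\end{proposition}

\paragraph{The martingale constant.}
A martingale difference sequence $d=(d_1,\ldots,d_T)$ is adapted to a filtration
$\G_0\subseteq\cdots\subseteq\G_T$ on a finite probability space and satisfies
$\E[d_t\mid\G_{t-1}]=0$. We set $d_t:=0$ for all other integers $t$, and
\[
\B(d):=\sup_{\|c\|_2\le1}\Big\|\sum_{t=0}^Tc_t(d_{t+1}-d_t)\Big\|_{L^2}.
\]
Since $d_t=\E[d_t-d_{t+1}\mid\G_t]$, we have
\begin{equation}\label{eq:single}
\|d_t\|_{L^2}\le\|d_{t+1}-d_t\|_{L^2}\le\B(d).
\end{equation}

\begin{definition}\label{def:beta}
$\beta_T(X)$ is the least $\beta$ such that
$\|\sum_td_t\|_{L^2}\le\beta\sqrt{T'}\,\B(d)$ for every $X^*$-valued martingale
difference sequence of length $T'\le T$.
\end{definition}

Recall that $X^*$ has martingale type $2$ with constant $D$ if
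$\|\sum d_t\|_{L^2}^2\le D^2\sum\|d_t\|_{L^2}^2$ always holds. The UMD constant is
the least $U$ with $\|\sum\pm d_t\|_{L^2}\le U\|\sum d_t\|_{L^2}$ for all signs,
and it is the same for $X$ and $X^*$ \cite{hnvw}.

\begin{proposition}[Properties and examples]\label{prop:beta}
The sequence $\beta_T(X)$ is nondecreasing, $2^{-1/2}\le\beta_T(X)\le\sqrt T$, and
$\beta_T(\ell_2^n(X))=\beta_T(X)$. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\beta_T(X)$ is at most the martingale type $2$ constant of $X^*$, and at most
the UMD constant of $X$.
\item $\beta_T(\ell_\infty^n)\le7$.
\item $\beta_T(\ell_1^n)=\Theta(\sqrt{\min\{T,\log n\}})$ for $n\ge2$.
\item For $\theta\in(0,1)$ and every $T$ there is a space with
$\beta_T\ge T^{(1-\theta)/2}/\sqrt6$ that is uniformly convex and uniformly smooth,
with moduli depending only on $\theta$.
\end{enumerate}
\end{proposition}

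\begin{proof}
See Appendix~\ref{app:beta}.
\end{proof}

\section{Martingale Block-Chain Hard Instance}\label{sec:hard}

\paragraph{The Euclidean block chain revisited.}
In \cite{zhou}, each link of $\phi$ is replaced by a quadratic path that takes about
$M$ queries to traverse and has curvature of order $M^2$. A budget $\kappa$ for the
curvature therefore buys a factor $\sqrt\kappa$ in the number of queries. The
coordinates of the path are hidden by a rotation. A general norm has no rotations,
and it may contain paths that are cheaper than Euclidean ones. Two observations
address these points.

\begin{itemize}[leftmargin=*]
\item \textbf{Martingale differences can be hidden.} A random vector in $X^*$ is a
single functional on an $\ell_2$-power of $X$. Conditionally independent copies of
a martingale difference are orthogonal, so one of them almost vanishes on all past
queries. Resampling thus replaces rotation.
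\item \textbf{A random time shift makes the path uniform.} A large sum $\sum d_t$
is detected by some unit vector. After a random shift of time, this vector pairs
equally with every $d_t$. It then plays the role of the all-ones vector, and its
conditional expectations play the role of indicators of initial segments.
\end{itemize}

The outcome is a path of length $M$ with curvature of order $M^2/\beta_T^2$.

\begin{lemma}[Hidden paths]\label{lem:path}
Let $M\ge T\ge1$ and $k\ge1$. There are $n>k$ and an online rule on
$Y:=\ell_2^n(X)$ with the following properties. For $t=1,\ldots,M$, the rule
receives a subspace $W_t\subseteq Y$ of dimension at most $k$ and outputs
$\lambda_t\in Y^*$ vanishing on $W_t$. With $\lambda_0=\lambda_{M+1}=0$,
\begin{equation}\label{eq:path1}
\sum_{t=0}^M\ip{\lambda_{t+1}-\lambda_t}{z}^2\le\frac{16M}{\beta_T(X)^2}\|z\|^2
\qquad\text{for all }z\in Y,
\end{equation}
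and there are $m_1,\ldots,m_M\in Y$ with
\begin{equation}\label{eq:path2}
\|m_j\|\le2,\qquad\ip{\lambda_t}{m_j}=\mathbf 1\{t\le j\}\qquad(1\le t,j\le M).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{definition}[Martingale block chain]\label{def:chain}
Fix $M\ge T$, $N\ge1$ and $r\ge1$, and take $Y$ from Lemma~\ref{lem:path} with
$k=N(M+1)+1$. Write points of $Z:=\ell_2^{2N+1}(Y)$ as
$z=(z_1,\ldots,z_N,z'_1,\ldots,z'_{N+1})$. Let $\mu_1,\ldots,\mu_{N+1}\in Y^*$ have
norm one. For each $s\le N$, let $(\lambda_{s,t})_{t=1}^M$ satisfy \eqref{eq:path1}
and \eqref{eq:path2}. Put
\[
u_s:=\ip{\mu_s}{z'_s},\qquad y_{s,t}:=\ip{\lambda_{s,t}}{z_s}\quad(1\le t\le M),
\qquad y_{s,0}:=u_s,\qquad y_{s,M+1}:=u_{s+1},
\]
and
\[
F(z):=\frac12(u_1-1)^2+\sum_{s=1}^N\Big[\frac{M+1}2\sum_{t=0}^M
(y_{s,t+1}-y_{s,t})^2+\Upsilon_r(u_s)\Big].
\]
\end{definition}

The potential acts only on the unit functionals $\mu_s$. The geometry of $X$
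therefore affects the quadratic part and none of the higher derivatives.

\begin{lemma}[Boundedness and smoothness]\label{lem:smooth}
We have $F(0)-\inf F\le11N$,
\[
\Lip(\nabla F)\le\frac{64M^2}{\beta_T(X)^2}+\Lambda_1r^2,\qquad
\Lip(D^qF)\le\Lambda_qr^{3-q}\quad(q\ge2).
\]
\end{lemma}

\begin{lemma}[Tail hiding]\label{lem:hide}
For every method on $Z$, the functionals in Definition~\ref{def:chain} can be chosen
so that $u_N=u_{N+1}=0$ at all queries $x^{(t)}$ with $t\le(N-1)(M+1)$.
\end{lemma}

\begin{lemma}[Gradient lower bound]\label{lem:grad}
If $u_N=u_{N+1}=0$ at $z$, then $\|\nabla F(z)\|_*\ge1/28$.
\end{lemma}

\begin{proof}[Proofs]
See Appendix~\ref{app:chain}.
\end{proof}

\section{From Adversaries to Martingales}\label{sec:upper}

For the converse, consider minimizing a convex quadratic over the growing span of
directions $v_1,v_2,\ldots$. The gradient $g_t$ at the $t$th minimizer vanishes on
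$v_t$, and the steps are conjugate. The first fact allows us to randomize $v_t$ so
that $g_t$ has mean zero. The second bounds the right side of \eqref{eq:star}. The
following game isolates these two facts and leaves room for errors.

\begin{definition}[Direction game]\label{def:game}
In each round $t=1,\ldots,2T$, the player chooses $v_t\in B_X$ and the opponent
answers with $(g_t,w_t)\in X^*\times[0,\infty)$. A complete play is
\emph{admissible} if
\begin{gather}
\sum_tw_t\le1,\qquad\ip{g_t}{v_t}\le\sqrt{Tw_t}\quad\text{for all }t,
\label{eq:adm1}\\
\Big\|\sum_{t=2}^{2T}c_t(g_t-g_{t-1})\Big\|_*^2\le T^2\sum_{t=2}^{2T}c_t^2w_t
\quad\text{for all real }c_t.\label{eq:adm2}
\end{gather}
\end{definition}

\begin{lemma}[Choice of directions]\label{lem:game}
The player has a deterministic strategy such that, in every admissible play, some
convex combination of the $g_t$ has norm at most $16\beta_T(X)$.
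\end{lemma}

\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

The Hessian of a nonconvex function is indefinite, and its quadratic model is
accurate only nearby. In Euclidean space both difficulties are handled by adding a
multiple of the identity. A general norm offers no such quadratic regularizer. We
regularize instead the \emph{coefficients} of the chosen directions. This keeps the
steps conjugate and bounded, at the price of the error allowed in \eqref{eq:adm1}.

\begin{lemma}[Local trichotomy]\label{lem:local}
Let $g\in X^*$ and $L,\gamma,\rho>0$ be given, and put
$T:=\lceil\sqrt{L/\gamma}\rceil$. Let $A$ be an unknown symmetric form with
$\|A\|\le L$. Suppose that for $v\in B_X$ we can obtain a product $y$ with
$\|y-Av\|_*\le\gamma$. With at most $2T$ products, a deterministic procedure returns
one of the following:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item[(N)] a unit vector $v$ with $A[v]^2\le-\gamma$;
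\item[(D)] a vector $s$ with $\|s\|\le\rho$, $A[s]^2\le\gamma\rho^2$ and
$\ip gs=-\gamma\rho^2$;
\item[(S)] a vector $s$ with $\|s\|\le\rho$, $A[s]^2\le\gamma\rho^2$ and
$\|g+As\|_*\le82\beta_T(X)\gamma\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Outcomes (N) and (D) lead to descent. Under third-order smoothness, outcome (S) does
not yet give a small gradient, because the cubic term can be large. We subtract the
residual from the objective as a linear term and repeat on a smaller ball. Only a
bounded number of steps occur at each radius, and the costs decrease geometrically.

\begin{lemma}[Normalized upper bound]\label{lem:upper}
Let $k\in\{2,3\}$, $\Delta'\ge1$, and let $K\ge\sqrt L$ be a positive integer. There
is a method on $X$ that finds a point with $\|\nabla f\|_*\le1$ in
$O(\beta_K(X)^2\Delta'(1+\sqrt L))$ queries whenever $\Lip(\nabla f)\le L$,
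$\Lip(D^kf)\le1$ and $f(0)-\inf f\le\Delta'$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Main Results}\label{sec:main}

We use the curvature scale of \cite{zhou},
\begin{equation}\label{eq:gamma}
\Gamma_p:=\max_{r\ge1}\ \min_{1\le q\le p}
\Big(\frac{L_q\epsilon^{q-1}r^{q-3}}{\Lambda_q}\Big)^{1/q},
\qquad K:=\Big\lceil\sqrt{L_1/\Gamma_p}\Big\rceil .
\end{equation}
The term $q=1$ shows that the maximum is attained and that $\Gamma_p\le L_1/360$.
When all budgets equal one and $\epsilon\le1$, we have
$\Gamma_2=\Theta(\epsilon^{1/2})$ and $\Gamma_p=\Theta(\epsilon^{2/3})$ for $p\ge3$,
as the choices $r=1$ and $r=\epsilon^{-1/3}$ show.

\begin{theorem}[Nonconvex complexity in every norm]\label{thm:main}
Let $X$ be any normed space, let $p\ge2$, and assume
$\Delta\Gamma_p\ge10^8\epsilon^2$. Then
\[
10^{-7}\,\beta_K(X)\ \le\
\frac{\sup_n\Te(\ell_2^n(X))}{\Delta L_1^{1/2}\Gamma_p^{1/2}\epsilon^{-2}}
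\ \le\ C_p\,\beta_K(X)^2,
\]
where $C_p$ depends only on $p$. In the lower bound, $\beta_K(X)$ may be replaced by
$\beta_T(X)$ for any $T$ with $T\le2\beta_T(X)K$.
\end{theorem}

\begin{theorem}[Convex quadratics in every norm]\label{thm:quad}
Let $X$ be any normed space and $T\ge1$. Consider convex quadratics with
$\Lip(\nabla f)\le L_1$ and $f(0)-\inf f\le\Delta$. On every $\ell_2^n(X)$ there is
a method with
\[
\|\nabla f(x^{(2T+1)})\|_*\le23\,\beta_T(X)\sqrt{L_1\Delta}/T
\]
for all such $f$. For some $n$, every method on $\ell_2^n(X)$ has such an $f$ with
\[
\|\nabla f(x^{(t)})\|_*\ge\tfrac16\,\beta_T(X)\sqrt{L_1\Delta}/T
\qquad\text{for all }t<T.
\]
\end{theorem}

Since $\beta_T$ is nondecreasing, the two bounds of Theorem~\ref{thm:quad} match up
to a universal constant. For a family $\mathcal X$ of spaces, let
$\beta_T(\mathcal X)$ and $\Te(\mathcal X)$ denote suprema over $X\in\mathcal X$.

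\begin{corollary}[Characterization of acceleration]\label{cor:iff}
Let $\mathcal X$ be a nonempty family closed under $\ell_2$-powers, let $p\ge2$, and
let all budgets equal one. Put $\vartheta_2:=7/4$ and $\vartheta_p:=5/3$ for $p\ge3$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $\Te(\mathcal X)=O(\epsilon^{-\vartheta_p})$ if and only if
$\beta_T(\mathcal X)=O(1)$.
\item $\Te(\mathcal X)=O(\epsilon^{-\vartheta})$ for some $\vartheta<2$ if and only
if $\beta_T(\mathcal X)=O(T^a)$ for some $a<1/2$.
\item $\Te(\mathcal X)=o(\epsilon^{-2})$ if and only if
$\beta_T(\mathcal X)=o(\sqrt T)$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:quad} and Corollary~\ref{cor:iff} are proved in
Appendix~\ref{app:main}. We comment on the results before proving
Theorem~\ref{thm:main}.

\begin{remark}[The Euclidean case]
For $X=\R$ we have $\beta_T\le1$. Theorem~\ref{thm:main} then recovers the lower
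bound of \cite{zhou} and matches it for every $p$, with no logarithm and with the
full dependence on $\Delta,L_1,\ldots,L_p$.
\end{remark}

\begin{remark}[Classical norms]
Upper bounds need no closure assumption, and lower bounds pass through quotients.
Indeed, let $\pi:X\to Z$ be linear with $\frac12B_Z\subseteq\pi(B_X)\subseteq B_Z$.
Composition with $\pi$ preserves the function class and at most halves gradient
norms. Every $Z$ is such an image of some $\ell_1^n$. By Dvoretzky's theorem applied
to $X^*$, every $\ell_2^k$ is such an image of any $X$ of large enough dimension.
Proposition~\ref{prop:beta} therefore gives the dimension-free complexity
$\Theta(\epsilon^{-\vartheta_p})$ for $\ell_s$ with $1<s\le\infty$ and for
Schatten-$s$ norms with $1<s<\infty$, since these are UMD for finite $s$
\cite{hnvw}. For $\ell_1$ it gives $\Theta(\epsilon^{-2})$ at every order $p$. The
spectral and nuclear norms on $n\times n$ matrices have UMD constant $O(\log n)$
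\cite{randri}, so they cost at most an extra factor $O(\log^2n)$.
\end{remark}

\begin{remark}[What is not determined]
If $\beta_T(\mathcal X)=\Theta(T^a)$, Theorem~\ref{thm:main} places the exponent for
$p=2$ between $\frac74+\frac a{4(1-a)}$ and $\frac74+\frac a2$. These values agree
at $a=0$ and at $a=1/2$, which is why both ends are characterized. The exact
exponent for intermediate $a$ remains open. Also, the results count oracle calls of
deterministic methods. The strategy of Lemma~\ref{lem:game} comes from an existence
argument, and we make no claim about its running time.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ attain the maximum in \eqref{eq:gamma}, and put
$\kappa:=L_1/\Gamma_p\ge360$.

\emph{Lower bound.} Let $\beta:=\beta_T(X)$ with $T\le2\beta K$. The choice $T=K$
qualifies, as $\beta\ge2^{-1/2}$. Set
\[
M:=\lceil2\beta K\rceil,\qquad N:=\lfloor10^{-7}\Delta\Gamma_p\epsilon^{-2}\rfloor,
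\qquad\gamma:=\Gamma_p/1000,\qquad\sigma:=29\epsilon/\gamma,
\]
and $f(z):=\gamma\sigma^2F(z/\sigma)$. Then $T\le M\le3\beta K$,
$K\le1.1\sqrt\kappa$, $\Lambda_1r^2\le\kappa$ and $N\ge10$.
Lemma~\ref{lem:smooth} gives
\[
\Lip(\nabla f)\le701\gamma\kappa\le L_1,\quad
\Lip(D^qf)\le\gamma^q\epsilon^{1-q}\Lambda_qr^{3-q}\le L_q,\quad
f(0)-\inf f\le11N\gamma\sigma^2\le\Delta
\]
for $2\le q\le p$. Thus $f\in\mathcal F_{1:p}(Z)$, and $Z$ is an $\ell_2$-power of
$X$. By Lemmas~\ref{lem:hide} and~\ref{lem:grad}, any given method can be made to
see gradients of norm at least $\gamma\sigma/28>\epsilon$ up to query number
$(N-1)(M+1)\ge10^{-7}\beta\sqrt\kappa\,\Delta\Gamma_p\epsilon^{-2}$.

\emph{Upper bound.} Since $\beta_K(\ell_2^n(X))=\beta_K(X)$, it suffices to treat
$n=1$. Call $q$ active if it attains the minimum in \eqref{eq:gamma}, so that
\begin{equation}\label{eq:active}
L_q=\Lambda_q\Gamma_p^q\epsilon^{1-q}r^{3-q}.
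\end{equation}
If $r=1$ and $q=1$ is active, then $\kappa=360$ and steepest descent suffices.
Otherwise we claim that there are $k\in\{2,3\}$ and $C_p'\ge1$ such that
\begin{equation}\label{eq:eff}
\Lip(D^kf)\le(C_p'\Gamma_p)^k\epsilon^{1-k}\qquad
\text{for all }f\in\mathcal F_{1:p}(X).
\end{equation}
This follows from \eqref{eq:active} if $3$ is active, or if $r=1$ and $2$ is active.
In the remaining case, some $q\le2$ is active, since otherwise increasing $r$ would
increase the minimum. Hence $r>1$, and some $q'\ge4$ is active too, since otherwise
decreasing $r$ would increase the minimum. Write $3=(1-\theta)q+\theta q'$. The
Landau--Kolmogorov inequality on lines, followed by polarization, gives
$\Lip(D^3f)=O(L_q^{1-\theta}L_{q'}^\theta)$. By \eqref{eq:active} this is
$O(\Gamma_p^3\epsilon^{-2})$, which proves \eqref{eq:eff}.

Put $\Gamma:=C_p'\Gamma_p$ and apply Lemma~\ref{lem:upper} to
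$x\mapsto\Gamma\epsilon^{-2}f(\epsilon x/\Gamma)$, with $L=L_1/\Gamma\le\kappa$ and
$\Delta'=\Delta\Gamma\epsilon^{-2}\ge1$. The number of queries is
$O(\beta_K(X)^2\sqrt\kappa\,\Delta\Gamma_p\epsilon^{-2})$.
\end{proof}

\section{Conclusion}

One martingale inequality decides whether higher-order smoothness accelerates
deterministic first-order methods in a family of norms closed under
$\ell_2$-powers. The same inequality gives the exact rate for convex quadratics. So
the rates $\epsilon^{-1}$ for linear systems, $\epsilon^{-7/4}$ under a Lipschitz
Hessian and $\epsilon^{-5/3}$ under a Lipschitz third derivative hold or fail
together. When they fail, a block chain witnesses the failure. Two questions remain:
the exact power of $\beta_K$ in Theorem~\ref{thm:main}, and whether $\beta_T$ is
bounded for the spectral norm uniformly in the dimension.

\appendix

\begin{center}
{\LARGE\bfseries Appendix}
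\end{center}

\section{Proof of Proposition~\ref{prop:beta}}\label{app:beta}

Monotonicity holds by definition. A sequence of length one has
$\B(d)=\sqrt2\|d_1\|_{L^2}$, so $\beta_1=2^{-1/2}$, and \eqref{eq:single} gives
$\beta_T\le\sqrt T$. Let $d_t=(d_t^1,\ldots,d_t^n)$ take values in $\ell_2^n(X^*)$,
and let $I$ be an independent uniform index revealed at time zero. Then
$\sqrt n\,d_t^I$ is an $X^*$-valued martingale difference sequence whose linear
combinations have the same $L^2$ norms as those of $d$. Thus
$\beta_T(\ell_2^n(X))\le\beta_T(X)$. The reverse inequality holds because $X^*$
embeds isometrically in $\ell_2^n(X^*)$.

\paragraph{Part (a).}
The type bound follows from \eqref{eq:single}. The choice $c_t=(-1)^t/\sqrt{T+1}$
gives $\|\sum(-1)^td_t\|_{L^2}\le\frac12\sqrt{T+1}\,\B(d)\le\sqrt T\,\B(d)$, and the
UMD bound follows.

\paragraph{Part (b).}
We use a scalar form of optimistic adaptive online learning \cite{rs13}. For real
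$d_1,\ldots,d_T$, put $e_t:=d_t-d_{t-1}$, $h_t:=(\sum_{s\le t}e_s^2)^{1/2}$,
$G_t:=\sum_{s\le t}d_s$, and $\Phi_h(G):=\max_{|z|\le1}(Gz-hz^2/2)$. Let $z_t$ attain
$\Phi_{h_{t-1}}(G_{t-1}+d_{t-1})$. It depends only on $d_1,\ldots,d_{t-1}$. With
$h=h_{t-1}$, strong concavity in $z$ gives
\[
\Phi_{h_t}(G_t)\le\Phi_h(G_t)\le\Phi_h(G_{t-1}+d_{t-1})+e_tz_t+\nu_t
\le\Phi_h(G_{t-1})+d_tz_t+\nu_t,
\]
where $\nu_t:=\min\{2|e_t|,e_t^2/(2h)\}$, read as $2|e_t|$ if $h=0$. Since
$\nu_t(2h+|e_t|)\le3e_t^2$, we have $\nu_t\le3(h_t-h_{t-1})$. Summing, and using
$\Phi_{h_T}(G_T)\ge|G_T|-h_T/2$, we get $|G_T|\le\sum_td_tz_t+4h_T$.

Apply this to each coordinate of an $\ell_1^n$-valued martingale difference
sequence. By Khintchine's inequality with independent signs $\xi_t$,
\[
\Big\|\sum_td_t\Big\|_1\le\sum_t\ip{d_t}{z_t}
+4\sqrt2\,\E_\xi\Big\|\sum_{t=1}^T\xi_t(d_t-d_{t-1})\Big\|_1,
\]
where $z_t$ is predictable and $\|z_t\|_\infty\le1$. The first sum on the right has
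orthogonal terms, so its $L^2$ norm is at most $\sqrt T\,\B(d)$ by
\eqref{eq:single}. The second term has $L^2$ norm at most $4\sqrt{2T}\,\B(d)$.
Finally, $1+4\sqrt2<7$.

\paragraph{Parts (c) and (d).}
Let $(e_\nu)$ be an orthonormal basis indexed by the sign strings of length less
than $T$. For uniform $\omega\in\{\pm1\}^T$, put
$d_t(\omega):=\omega_te_{(\omega_1,\ldots,\omega_{t-1})}$ and
$x_\omega:=\sum_td_t(\omega)$. The $x_\omega$ span the space, so
$\|y\|_0:=\max_\omega|\ip y{x_\omega}|$ is a norm. It embeds isometrically in
$\ell_\infty^{2^T}$. As $t$ runs from $0$ to $T+1$, the numbers
$\ip{d_t(\omega)}{x_{\omega'}}$ consist of a zero, a run of ones, at most one $-1$,
and then zeros. Their squared differences sum to at most $6$. Hence, for
$\|c\|_2\le1$, the vector $\sum_tc_t(d_{t+1}-d_t)$ has norm at most $\sqrt6$ in
$\|\cdot\|_0$. Its Euclidean norm is at most $2$.

Since $\|x_\omega\|_0\ge T$, we get $\beta_T(\ell_1^n)\ge\sqrt{T/6}$ for $n\ge2^T$.
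With monotonicity this is the lower bound in (c). The upper bound follows from
$\beta_T\le\sqrt T$ and (a), because $\ell_\infty^n$ has martingale type $2$
constant $O(\sqrt{\log n})$.

For (d), complexify both norms, and let $X^*$ be their complex interpolation space
with weight $\theta$ on the Euclidean norm, viewed as a real space. Such a space and
its dual are uniformly convex and uniformly smooth, with moduli depending only on
$\theta$ \cite{pisier79}. By interpolation, $\B(d)\le\sqrt6$ and the functional
$\ip\cdot{x_\omega}$ has norm at most $T^{\theta/2}$. Thus
$\|x_\omega\|_*\ge T^{1-\theta/2}$, which proves (d). \qed

\section{Proofs for the Block-Chain Construction}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

\paragraph{A uniform path.}
Write $\beta:=\beta_T(X)$. Choose a nonzero $d$ of length $T'\le T$ with
$S:=\|\sum d_t\|_{L^2}\ge0.9\beta\sqrt{T'}\,\B(d)$. Choose an $X$-valued random
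vector $x$ with $\|x\|_{L^2}=1$ and $\E\ip{\sum d_t}x=S$. Let $\tau$ be independent
of these and uniform on the $Q:=M+T'-1$ integers $1-T',\ldots,M-1$. Put
\[
\tilde\lambda_t:=\frac QS\,d_{t-\tau}\qquad(1\le t\le M).
\]
This is a martingale difference sequence for the filtration $\G'_t$ that reveals
$\tau$ and $\G_{t-\tau}$, with the index clipped to $[0,T']$. For each $t$, the index
$t-\tau$ takes each value in $\{1,\ldots,T'\}$ with probability $1/Q$. So
$\E\ip{\tilde\lambda_t}x=1$, and $\tilde m_j:=\E[x\mid\G'_j]$ satisfies
\begin{equation}\label{eq:tildem}
\|\tilde m_j\|_{L^2}\le1,\qquad\E\ip{\tilde\lambda_t}{\tilde m_j}=\mathbf 1\{t\le j\}.
\end{equation}
Given $\tau$, the sum $\sum_{t=0}^Mc_t(\tilde\lambda_{t+1}-\tilde\lambda_t)$ is $Q/S$
times
\[
c_0d_{1-\tau}+\sum_{t=1}^{M-1}c_t(d_{t+1-\tau}-d_{t-\tau})-c_Md_{M-\tau}.
\]
Only indices with $0\le t-\tau\le T'$ contribute. By \eqref{eq:single} and the
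Cauchy--Schwarz inequality over the three terms, the squared $L^2$ norm of this
expression is at most $3\B(d)^2\sum_{0\le t-\tau\le T'}c_t^2$. Each $t$ occurs for at
most $T'+1$ values of $\tau$. Averaging over $\tau$ gives
\begin{equation}\label{eq:tildeB}
\B(\tilde\lambda)^2\le\frac{3Q(T'+1)\B(d)^2}{S^2}\le\frac{12M}{0.81\beta^2}
\le\frac{15M}{\beta^2}.
\end{equation}

\paragraph{Resampling.}
Without changing their joint law, we can write $\tilde\lambda_t$ and $\tilde m_t$ as
functions of independent finitely-valued variables $\omega_1,\ldots,\omega_t$, with
$\tilde\lambda_t$ of mean zero in $\omega_t$. To do so, let $\omega_1$ select an atom
of $\G'_1$, and for $t\ge2$ let $\omega_t$ select a successor of every atom of
$\G'_{t-1}$ according to the conditional law. Let $\Omega$ be the finite product
space carrying $J$ independent copies $\omega_t^1,\ldots,\omega_t^J$ of each
$\omega_t$. Then $Y:=L^2(\Omega;X)$ is isometric to $\ell_2^n(X)$ with $n=|\Omega|$,
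and $Y^*=L^2(\Omega;X^*)$. For any indices $j_1,\ldots,j_M$, substituting
$\omega_t^{j_t}$ for $\omega_t$ gives elements of $Y^*$ and $Y$ that satisfy
\eqref{eq:tildem} and \eqref{eq:tildeB}.

Identify $X$ and $X^*$ through a fixed inner product. Then $Y$ and $Y^*$ become one
Hilbert space, whose norm is equivalent to both of their norms with constants
independent of $J$. Suppose that $j_1,\ldots,j_{t-1}$ have been chosen. The $J$
candidates for $\tilde\lambda_t$ are conditionally independent with mean zero. So
they are orthogonal, and their common Hilbert norm $C$ does not depend on $J$. The
squared norms of their orthogonal projections onto $W_t$ sum to at most $kC^2$.
Choose $j_t$ so that the projection has norm at most $C\sqrt{k/J}$, and let
$\lambda_t$ be this candidate minus its projection. Then $\lambda_t$ vanishes on
$W_t$.

As $J\to\infty$, we have $\|\lambda_t-\tilde\lambda_t\|_*\to0$, uniformly over all
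inputs of the rule. For large $J$, \eqref{eq:tildeB} and duality therefore give
\eqref{eq:path1}. The matrix $\widetilde U:=(\ip{\lambda_t}{\tilde m_j})_{t,j}$ tends
to the invertible matrix $U:=(\mathbf 1\{t\le j\})_{t,j}$. Hence
$m_j:=\sum_i(\widetilde U^{-1}U)_{ij}\tilde m_i$ satisfies \eqref{eq:path2} for large
$J$. Also $n>k$ for large $J$. \qed

\subsection{Proofs of Lemmas~\ref{lem:smooth}, \ref{lem:hide} and~\ref{lem:grad}}
\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We have $F\ge0$ and $F(0)\le\frac12+10N$. Write $\beta:=\beta_T(X)$. By
\eqref{eq:path1},
\[
\sum_{t=0}^M(y_{s,t+1}-y_{s,t})^2\le\frac{32M}{\beta^2}\|z_s\|^2+2u_s^2+2u_{s+1}^2.
\]
The Hessian of the quadratic part of $F$ is positive semidefinite, so its norm is
attained on the diagonal. That norm is at most $\max\{32M(M+1)/\beta^2,\,4M+5\}$,
which is at most $64M^2/\beta^2$ because $\beta^2\le T\le M$. For $q\ge1$, the
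$(q+1)$st derivative of $\sum_s\Upsilon_r(u_s)$ at unit vectors $v^0,\ldots,v^q$ is
bounded in absolute value by $\Lambda_qr^{3-q}\sum_s\prod_i|u_s(v^i)|$. The last sum
is at most one, since $\sum_su_s(v)^2\le\|v\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
List the functionals along the path as
\[
(\pi_1,\ldots,\pi_k):=(\mu_1,\lambda_{1,1},\ldots,\lambda_{1,M},\mu_2,\ldots,\mu_{N+1}).
\]
We choose $\pi_i$ after the method has submitted $x^{(i-1)}$, so that it vanishes on
$x^{(0)},\ldots,x^{(i-1)}$. For $\lambda_{s,t}$ we apply the rule of
Lemma~\ref{lem:path} to the span of the $z_s$-components of these queries. For
$\mu_s$ we use $\dim Y>k$.

With these choices, all $\pi_j$ with $j\ge i$ vanish at $x^{(i-1)}$. The function $F$
couples only neighbors in the list, and $\Upsilon_r'(0)=0$. So the value and gradient
at $x^{(i-1)}$ are determined by $\pi_1,\ldots,\pi_i$, and the answers agree with the
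final $F$. The claim follows since $\mu_N=\pi_{(N-1)(M+1)+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $m_{s,j}$ be the vectors of \eqref{eq:path2} for block $s$, and let $e_s$ be a
unit vector with $\ip{\mu_s}{e_s}=1$. For $c\in\R^{N+1}$, define $z^c\in Z$ by the
components
\[
z'_s=c_se_s,\qquad z_s=c_{s+1}m_{s,M}+\frac{c_s-c_{s+1}}{M+1}\sum_{j=1}^Mm_{s,j}.
\]
Then $\|z_s\|\le2|c_s|+4|c_{s+1}|$, so $\|z^c\|\le\sqrt{37}\|c\|_2\le7\|c\|_2$. At
$z^c$ we have $u_s=c_s$ and $y_{s,t+1}-y_{s,t}=(c_{s+1}-c_s)/(M+1)$ for
$0\le t\le M$. The sums over $t$ in $\ip{\nabla F(z)}{z^c}$ therefore telescope, and
\[
\ip{\nabla F(z)}{z^c}=\ip{\nabla\phi(u(z))}c .
\]
Hence $\|\nabla F(z)\|_*\ge\|\nabla\phi(u(z))\|_2/7\ge1/28$ by
Proposition~\ref{prop:scalar}.
\end{proof}

\section{Proofs for the Upper Bound}

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

Write $\beta:=\beta_T(X)$, and suppose that no such strategy exists. The game has
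finitely many rounds and perfect information. By backward induction, the opponent
has a strategy under which every play is admissible and every convex combination of
the $g_t$ has norm greater than $16\beta$. We construct a random play against it.

Fix a history, and let $(g(v),w(v))$ be the answer to $v\in B_X$. By
\eqref{eq:adm1}, the open set $\{u:\ip{g(v)}u<\sqrt{Tw(v)}+1\}$ contains $v$.
Finitely many of these sets, indexed by $v^1,\ldots,v^m$, cover $B_X$. By the minimax
theorem there is a probability vector $\pi$ with
\[
\Big\|\sum_i\pi_ig(v^i)\Big\|_*\le1+\sum_i\pi_i\sqrt{Tw(v^i)}.
\]
Let the player draw from this distribution at every history. This defines a finite
probability space with its natural filtration $(\G_t)$. The conditional means
$\bar g_t:=\E[g_t\mid\G_{t-1}]$ satisfy
$\sum_{t\le2T}\E\|\bar g_t\|_*^2\le4T+2T\,\E\sum_tw_t\le6T$. Consequently
\begin{equation}\label{eq:drift}
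\Big\|\sum_ta_t\bar g_t\Big\|_{L^2}\le\sqrt{6T}\,\|a\|_2\qquad(a\in\R^{2T}).
\end{equation}

Let $\tau$ be independent and uniform on $\{0,\ldots,T-1\}$, and put
$d_t:=g_{\tau+t}-\bar g_{\tau+t}$ for $1\le t\le T+1$. These are martingale
differences for the filtration that reveals $\tau$ and $\G_{\tau+t}$. The random
shift gives $\E w_{\tau+t+1}\le1/T$. So for $\|c\|_2\le1$, by \eqref{eq:adm2} and
\eqref{eq:drift},
\[
\Big\|\sum_{t=1}^Tc_t(d_{t+1}-d_t)\Big\|_{L^2}
\le\Big(T^2\sum_{t=1}^Tc_t^2\,\E w_{\tau+t+1}\Big)^{1/2}+2\sqrt{6T}\le6\sqrt T .
\]
As in \eqref{eq:single}, it follows that $\|d_t\|_{L^2}\le6\sqrt T$ for $t\le T$.
Adding the two boundary terms, we get
$\B(d_1,\ldots,d_T)\le6\sqrt{3T}\le11\sqrt T$. Definition~\ref{def:beta} and
\eqref{eq:drift} now give
\[
\Big\|\frac1T\sum_{t=1}^Tg_{\tau+t}\Big\|_{L^2}\le11\beta+\sqrt6\le16\beta.
\]
But this average has norm greater than $16\beta$ in every outcome, a contradiction.
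\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

After replacing $(g,A)$ by $(g/(\gamma\rho),A/\gamma)$ and rescaling $s$, we may
assume $\gamma=\rho=1$ and $\|A\|\le T^2$. Put $n:=2T$. In round $t$, take $v_t$ from
the strategy of Lemma~\ref{lem:game} and obtain its product $y_t$. For
$\alpha\in\R^t$, write $V\alpha:=\sum_i\alpha_iv_i$ and $P\alpha:=\sum_i\alpha_iy_i$.
Shorter vectors are padded with zeros. Define a symmetric matrix by
$G_{ij}:=\ip{y_i}{v_j}$ for $i\le j\le t$. Then
\[
\|V\alpha\|\le\|\alpha\|_1,\qquad\|P\alpha-AV\alpha\|_*\le\|\alpha\|_1,\qquad
|\alpha^\top G\alpha-A[V\alpha]^2|\le\|\alpha\|_1^2.
\]

If $\alpha^\top G\alpha\le-2\|\alpha\|_1^2$ for some $\alpha\ne0$, then
$A[V\alpha]^2\le-\|\alpha\|_1^2$, and the normalization of $V\alpha$ gives (N).
Otherwise put $H:=G+3nI$ and $|\alpha|_H^2:=\alpha^\top H\alpha$. Then
\begin{equation}\label{eq:H}
\|\alpha\|_1^2\le n\|\alpha\|_2^2\le|\alpha|_H^2,\qquad A[V\alpha]^2\le|\alpha|_H^2.
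\end{equation}
Let $\alpha^t\in\R^t$ solve $(H\alpha^t)_i=-\ip g{v_i}$ for $i\le t$, and let
$\alpha^0:=0$. We have $\ip g{V\alpha^t}=-|\alpha^t|_H^2$. If $|\alpha^t|_H\ge1$,
then $s=V\alpha^t/|\alpha^t|_H^2$ gives (D), by \eqref{eq:H}. Otherwise answer the
strategy with
\[
g_t:=\tfrac15(g+P\alpha^t),\qquad w_t:=|\alpha^t-\alpha^{t-1}|_H^2.
\]

Suppose that all $n$ rounds are completed. Each increment $\alpha^t-\alpha^{t-1}$ is
$H$-orthogonal to $\R^{t-1}$, and hence to the earlier increments. So
$\sum_tw_t=|\alpha^n|_H^2<1$. The last equation defining $\alpha^t$ gives
$5\ip{g_t}{v_t}=-3n\alpha^t_t$, and $n(\alpha_t^t)^2\le w_t$ by \eqref{eq:H}. Thus
$\ip{g_t}{v_t}\le\frac35\sqrt{2Tw_t}$, and \eqref{eq:adm1} holds.

If \eqref{eq:adm2} fails, orthogonality provides a combination $\alpha$ of the
increments with $|\alpha|_H=1$ and $\|P\alpha\|_*>5T$. Choose a unit vector $u$ with
$\ip{P\alpha}u>5T$. Then $A[V\alpha,u]\ge4T$. The vector $z:=V\alpha-u/T$ has
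$\|z\|\le2$ and $A[z]^2\le1-8+1=-6$, so its normalization gives (N).

If \eqref{eq:adm2} holds, the play is admissible. Then some convex combination
$\bar\alpha$ of the $\alpha^t$ has $\|g+P\bar\alpha\|_*\le80\beta_T(X)$. Since
$|\bar\alpha|_H\le1$, the vector $s=V\bar\alpha$ has $\|s\|\le1$, $A[s]^2\le1$ and
$\|g+As\|_*\le80\beta_T(X)+1\le82\beta_T(X)$. This is (S). Every test above depends
only on $g$ and on the observed products. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

For $\|v\|\le1$, Taylor's theorem and $\Lip(D^kf)\le1$ show that
\begin{equation}\label{eq:fd}
y_a(v):=\tfrac12\big(\nabla f(a+v)-\nabla f(a-v)\big)\quad\text{satisfies}\quad
\|y_a(v)-D^2f(a)v\|_*\le\|v\|.
\end{equation}
This supplies the products for Lemma~\ref{lem:local} whenever $\gamma\ge1$. To
\emph{probe} a vector $u\ne0$ at $a$ means to query the four points $a+tu/\|u\|$ with
$t\in\{\pm1,\pm4\}$. The probe \emph{passes} if all four values are at least
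$f(a)-2$. A probe of $u=0$ passes by convention.

\begin{lemma}[Probed lines]\label{lem:probe}
Suppose that the probe of $u$ at $a$ passes, and let $A:=D^2f(a)$. Then
$A[u]^2\ge-4\|u\|^2$. If also $\|u\|\le1/2$, then
\[
\tfrac14A[u]^2-2\|u\|^2\le f(a+u)-f(a)-\ip{\nabla f(a)}u\le A[u]^2+3\|u\|^2.
\]
\end{lemma}

\begin{proof}
Let $\varphi(t):=f(a+tu/\|u\|)-f(a)$, let $h:=\varphi''$, and let $Q$ be the Taylor
polynomial of $\varphi$ of degree $k$ at zero. For both values of $k$, the error
$|\varphi-Q|$ is at most $1/6$ at $\pm1$ and at most $32/3$ at $\pm4$, and
$|h-Q''|\le1$ on $[-1,1]$. Since $\deg Q\le3$ and $Q(0)=0$,
\[
10\,Q''(\pm1)=Q(\pm4)+4Q(\mp1)\ge-64/3.
\]
As $Q''$ is affine, $h\ge-4$ on $[-1,1]$. This gives the first claim. Moreover,
$\Lip(D^kf)\le1$ implies $|h(t+t')+h(t-t')-2h(t)|\le2$ for $|t'|\le1$. For
$|t|\le1/2$, we obtain
\[
h(t)\le2h(0)-h(-t)+2\le2h(0)+6,\qquad2h(t)\ge h(0)+h(2t)-2\ge h(0)-6.
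\]
Integrating twice proves the second claim.
\end{proof}

\paragraph{The method.}
Put $b:=\beta_K(X)$ and
\[
\gamma_j:=400\cdot2^j,\qquad\rho_j:=10^{-6}4^{-j}/b,\qquad
\eta:=\gamma_0\rho_0^2/8,\qquad J:=\min\{j\ge0:\gamma_j\ge L\}.
\]
The method runs in epochs, the first of which starts at the origin. An epoch that
starts at $o$ ends as soon as some queried point has value at most $f(o)-\eta$. That
point starts the next epoch.

An epoch begins with the current point $a=o$, the level $j=0$, and the tilt
$\psi_0=0$. Write $f_j:=f-\ip{\psi_j}\cdot$. The method repeatedly calls
Lemma~\ref{lem:local} with $g=\nabla f_j(a)$, $A=D^2f(a)$ and
$(\gamma,\rho)=(\gamma_j,\rho_j)$, and acts on the outcome as follows.
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item[(N)] Probe $v$ at $a$.
\item[(D)] Probe $s$ at $a$. Then \emph{move} $a$ to $a+s/4$ and query it. If this is
the $128$th move at a level $j\ge1$, probe both $a-a_{j-1}$ and
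$a-a_{j-1}-2s_{j-1}$ at $a_{j-1}$.
\item[(S)] If $j=J$, stop and output $a$. Otherwise store $a_j:=a$ and $s_j:=s$, set
$\psi_{j+1}:=\nabla f(a)+y_a(s)$, and go to level $j+1$.
\end{enumerate}
We show that outcome (N), a move at level $0$, and a $128$th move at any other level
each end the epoch. Consider an epoch up to and including the first such event.

\paragraph{Probes pass unless the epoch ends.}
Every call has horizon $\lceil\sqrt{L/\gamma_j}\rceil\le K$. By (S) and
\eqref{eq:fd},
\[
\|\psi_{j+1}-\psi_j\|_*\le82b\gamma_j\rho_j+\rho_j\le83b\gamma_j\rho_j.
\]
Since $b\gamma_j\rho_j=4\cdot10^{-4}2^{-j}$, all tilts have norm below $1/10$. The
moves have total length at most $\sum_j32\rho_j<1$.

Suppose that $f(a)\le f(o)+1$, as is true initially. Since $\eta<1$, a probe at $a$
either ends the epoch or passes. If the probe in (D) passes, Lemma~\ref{lem:probe}
gives
\begin{equation}\label{eq:move}
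f_j(a+s/4)-f_j(a)\le-\frac{\gamma_j\rho_j^2}4+\frac{(\gamma_j+3)\rho_j^2}{16}
\le-\frac{\gamma_j\rho_j^2}8 .
\end{equation}
So a move increases $f$ by at most a tenth of its length. By induction,
$f(a)\le f(o)+1$ holds for every current point, including the stored points $a_j$.

\paragraph{The three events end the epoch.}
In outcome (N) we have $A[v]^2\le-400$, so the probe cannot pass, by
Lemma~\ref{lem:probe}. A move at level $0$ decreases $f=f_0$ by at least $\eta$, by
\eqref{eq:move}.

Now suppose that level $j+1$ makes $128$ moves, and put $u:=a-a_j$. Then
$\|u\|\le8\rho_j\le1/2$, and \eqref{eq:move} gives
\begin{equation}\label{eq:toomany}
f_{j+1}(a_j+u)-f_{j+1}(a_j)\le-2\gamma_j\rho_j^2 .
\end{equation}
Let $A:=D^2f(a_j)$, and note that $\nabla f_{j+1}(a_j)=-y_{a_j}(s_j)$. If the probes
of $u$ and $u-2s_j$ at $a_j$ both passed, Lemma~\ref{lem:probe} and \eqref{eq:fd}
would give
\begin{align*}
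f_{j+1}(a_j+u)-f_{j+1}(a_j)
&\ge-A[s_j,u]-\rho_j\|u\|+\tfrac14A[u]^2-2\|u\|^2\\
&=\tfrac14A[u-2s_j]^2-A[s_j]^2-\rho_j\|u\|-2\|u\|^2\\
&\ge-(100+\gamma_j+8+128)\rho_j^2 .
\end{align*}
This contradicts \eqref{eq:toomany}, as $\gamma_j\ge400$. So one of these probes ends
the epoch.

\paragraph{Correctness and cost.}
Every epoch therefore either ends or reaches outcome (S) at level $J$. In the second
case, since $L\le\gamma_J$,
\[
\|\nabla f(a)\|_*\le\|\psi_J\|_*+82b\gamma_J\rho_J+L\rho_J<1 .
\]
Each level makes at most $128$ calls, so an epoch costs
$O(\sum_{j\le J}\lceil\sqrt{L/\gamma_j}\rceil)=O(1+\sqrt L)$ queries. There are at
most $1+\Delta'/\eta=O(b^2\Delta')$ epochs. \qed

\section{Remaining Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:quad}}

\paragraph{Upper bound.}
By Proposition~\ref{prop:beta} it suffices to treat $n=1$. Let $A$ be the Hessian.
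Query the directions $v_1,\ldots,v_{2T}$ of Lemma~\ref{lem:game}, which reveals the
products $Av_t$. Let $x_0:=0$, and let $x_t$ minimize $f$ over the span of
$v_1,\ldots,v_t$. A minimizer exists because $f$ is a quadratic that is bounded
below. Answer the strategy with
\[
g_t:=\frac{T\,\nabla f(x_t)}{\sqrt{2L_1\Delta}},\qquad
w_t:=\frac{f(x_{t-1})-f(x_t)}\Delta=\frac{A[x_t-x_{t-1}]^2}{2\Delta}.
\]
Both are known without further queries. We have $\ip{g_t}{v_t}=0$ and
$\sum_tw_t\le1$. The increments $x_t-x_{t-1}$ are $A$-orthogonal, and
$\|As\|_*^2\le L_1A[s]^2$ because $A$ is positive semidefinite. This gives
\eqref{eq:adm2}. Since $\nabla f$ is affine, some convex combination of the $x_t$ has
gradient norm at most $16\beta_T(X)\sqrt{2L_1\Delta}/T$. Query that point, and note
that $16\sqrt2<23$.

\paragraph{Lower bound.}
Apply Lemma~\ref{lem:path} with $M=k=T$, choosing $\lambda_t$ to vanish on
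$x^{(0)},\ldots,x^{(t-1)}$. Put $\delta_t:=\ip{\lambda_t-\lambda_{t+1}}z$ and
\[
F(z):=\sum_{t=1}^T\Big(\frac T2\delta_t^2-\delta_t\Big)
=\frac T2\sum_{t=1}^T\delta_t^2-\ip{\lambda_1}z .
\]
The oracle answers are consistent, as in Lemma~\ref{lem:hide}. We have
$F(0)-\inf F\le1/2$ and $\Lip(\nabla F)\le16T^2/\beta_T(X)^2$. By \eqref{eq:path2},
$\ip{\nabla F(z)}{m_T}=T\ip{\lambda_T}z-1$. So $\|\nabla F(x^{(t)})\|_*\ge1/2$ for
$t<T$. After rescaling $F$ to the budgets $L_1$ and $\Delta$, this bound becomes
$\beta_T(X)\sqrt{L_1\Delta}/(2\sqrt8\,T)$, and $2\sqrt8<6$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

With unit budgets, $K=\Theta(\epsilon^{-1/4})$ for $p=2$ and
$K=\Theta(\epsilon^{-1/3})$ for $p\ge3$. The denominator in Theorem~\ref{thm:main} is
$\Theta(\epsilon^{-2}/K)=\Theta(\epsilon^{-\vartheta_p})$, and the hypothesis of that
theorem holds for small $\epsilon$. Part (i) follows, because $K\to\infty$ and
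$\beta_T$ is nondecreasing.

The upper bound reads $\epsilon^2\Te(\mathcal X)=O(\beta_K(\mathcal X)^2/K)$. This
proves sufficiency in (ii) and (iii). For necessity, take a large $T$ and a space
$X\in\mathcal X$ with $\beta:=\beta_T(X)\ge\beta_T(\mathcal X)/2$. Choose $\epsilon$
with $T/\beta\le K=O(T/\beta)$. Since $T/\beta\ge\sqrt T$, we have
$\epsilon=O(T^{-3/2})$. The last assertion of Theorem~\ref{thm:main} gives
\[
\epsilon^2\,\Te(\mathcal X)=\Omega(\beta/K)=\Omega\big(\beta_T(\mathcal X)^2/T\big).
\]
If the left side tends to zero, so does $\beta_T(\mathcal X)^2/T$. If it decays as a
power of $\epsilon$, then $\beta_T(\mathcal X)^2/T$ decays as a power of $T$. \qed

\end{document}
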